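# Second-order limits and optimal confidence regions for empirical heat-kernel Sinkhorn metrics

Claude

*Autonomous unpublished manuscript*

**Abstract**

The heat-kernel Sinkhorn metric of a sample on a flat torus estimates a finite matrix of inverse weighted-Laplacian energies. Its root-$n$ limit can be singular. In a singular direction the Hessian of the target need not be compact, so the second-order delta method does not apply. We determine the second-order law. For every positive Hölder density and heat times $h\to0$ with $nh^{d/2}/\log^2n\to\infty$, the centered nonlinear part of the statistic has a Gaussian limit at rate $nh^{d/4}$, independent of the linear part. Its variance and leading bias are explicit multiples of $\zeta(1+d/2)$.

We then find the optimal size of uniformly valid confidence regions at each density in the interior of a Hölder ball of noninteger order $s$. Under a nonvanishing condition that is automatic for a semidefinite contrast, the optimal width has order $\sigma/\sqrt n+n^{-4s/(4s+d)}$, where $\sigma^2$ is the first-order variance at that density. For $s>d/4$ it is attained, simultaneously in all admissible directions, by an ellipsoid computed from Sinkhorn metrics of subsamples, without selecting a covariance rank. For $s\le d/4$ it is attained by a third-order correction of a pilot estimate.

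Keywords: Sinkhorn metric; inverse weighted Laplacian; degenerate influence function; noncompact Hessian; honest confidence region.

## 1 Introduction

A first-order limit gives no scale for the error in a direction where the influence function vanishes. For the empirical Sinkhorn metric this already happens on the uniform circle. Schubr [1] proves a population-centered root-$n$ limit and constructs confidence cylinders that are valid at each fixed smooth density and unbounded in the singular directions. He also shows that the second variation in such a direction can be noncompact. The second-order limit is left open there, and the coverage statement does not extend to densities whose covariance approaches a singular one.

We answer both questions and determine how small a uniformly valid region can be. Noncompactness turns out to help. At heat time $h$ the Hessian has about $h^{-d/2}$ eigenvalues of order one, so the quadratic term is itself asymptotically Gaussian. The statistic is therefore approximately Gaussian whichever term dominates.

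**A motivating example.** On the uniform circle take the scores $\sqrt2\cos(2\pi kx)$ and $\sqrt2\sin(2\pi kx)$, and put $\omega=4\pi^2k^2$. The trace of their energy matrix is the singular direction of [1, Section 7.1]. If $h\to0$ and $n\sqrt h/\log^2n\to\infty$, we obtain deterministic $m_n$ with

$$nh^{1/4}\{\operatorname{tr}G(h,\mu_n)-m_n\}\Longrightarrow N\Big(0,\frac{3\zeta(3/2)}{\sqrt\pi\,\omega^2}\Big).$$

Over a Hölder ball of order $s>1/4$, the optimal region for the three entries has two axes of order $n^{-1/2}$ and one of order $n^{-4s/(4s+1)}$ at this density.

**Relation to earlier work.** The Sinkhorn metric is due to Lavenant et al. [2], and Saidi–Gunsilius–Mena [3] develop inference for it at fixed regularization. Wormell–Reich [4] study the normalization at small heat time. First-order limits for graph Laplacian eigenvalues appear in [5, 6]. Chaubet–Divol [7] find the global minimax rate for weighted Laplace eigenvalues and give a general debiasing framework. The target, its influence function and the use of several bandwidths come from [1].

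Gaussian limits for localized quadratic statistics go back to Hall [8] and earlier work on density estimates. Their use for inference on explicit quadratic estimators is developed in [9, 10]. The exponent $4s/(4s+d)$, the mixture lower bound and the truncated cubic correction come from the theory of integral functionals [11, 12, 13]. We also use Low's testing argument for interval length [14], the generalized jackknife [15, 16], studentization by independent batches [17] and Meyers' perturbation argument [18]. At frequencies well below $h^{-1/2}$, our Hessian symbol reduces to that of small-amplitude homogenization [19].

The work here is to reduce an implicitly normalized inverse with a shrinking gap to a quadratic statistic, with an error smaller than the quadratic fluctuation. A representation at the midpoint of the heat evolution makes the metric holomorphic on a ball whose radius does not shrink with $h$. The remainder, bias and Hessian estimates all rest on this fact.

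**Comparison of statistical conclusions.**

| Work | Observable and regime | Conclusion |
|---|---|---|
| Schubr [1] | Sinkhorn energies; $C^\infty$ density; $h=n^{-\beta}$, with $\beta$ below $2/(8+5d)$ | First-order limit; pointwise confidence cylinders |
| Li et al. [5] | Simple graph eigenvalues; radius $\sqrt h$, $nh^{d/2+2}\gg\log^2n$ | First-order limit about the expectation |
| Chaubet–Divol [7] | Weighted Laplace eigenvalues; $s\ge2$ | Worst-case rate $n^{-1/2}+n^{-4s/(4s+d)}$ |
| Present work | Sinkhorn energies; Hölder density; $nh^{d/2}\gg\log^2n$ | Second-order limit; uniform coverage and optimal width at each density, under Theorems 2.2–2.3 |

## 2 Model and main results

Fix $d$ and smooth real functions $u_1,\dots,u_p$ on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, linearly independent modulo constants. Let $H_h=e^{h\Delta/2}$. For a finite positive measure $\nu$, let $a$ be the unique positive continuous solution of $aH_h(a\nu)=1$; see [1, 2]. Put $Pv=aH_h(av\nu)$ and $u^0=u-\nu(u)/\nu(1)$. The Sinkhorn metric is

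$$G_{ij}(h,\nu)=h\,\nu\big[u_i^0\,P(I-P^2)^{-1}u_j^0\big],\tag{1}$$

with the inverse taken on $\nu$-centered functions. For $\mu=f\,dx$ the target is defined by

$$-\operatorname{div}(f\nabla\phi_i)=fu_i^0,\qquad \mu\phi_i=0,\qquad G^0_{ij}=\mu(\nabla\phi_i\cdot\nabla\phi_j).\tag{2}$$

For noninteger $s>0$, let $\mathcal F_s(M)$ be the set of probability densities with $\|f\|_{C^s}\le M$ and $f\ge1/M$. It is compact in the uniform norm. By Schauder theory, $\nabla\phi_i$ is bounded in $C^s$ on this class, and hence depends continuously on $f$ in the uniform norms.

A contrast is a symmetric $p\times p$ matrix $A$, with Frobenius norm $|A|$. Write $F_h(\nu)=\operatorname{tr}AG(h,\nu)$, $F_0(f)=\operatorname{tr}AG^0$, and

$$\Theta=\sum_{i,j}A_{ij}\nabla\phi_i\otimes\nabla\phi_j,\qquad \psi=2\sum_{i,j}A_{ij}u_i^0\phi_j-\operatorname{tr}\Theta-F_0,\qquad\sigma^2=\mu\psi^2.\tag{3}$$

Let $\psi_h$ be the centered influence function of $F_h$ at $\mu$. With $\zeta$ the Riemann zeta function, set

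$$\mathcal B=\frac{(1-2^{-1-d/2})\zeta(1+\frac d2)}{(2\pi)^{d/2}}\int\operatorname{tr}\Theta\,dx,\qquad \tau^2=\frac{\zeta(1+\frac d2)}{2(4\pi)^{d/2}}\int\{(\operatorname{tr}\Theta)^2+2\operatorname{tr}(\Theta^2)\}\,dx.\tag{4}$$

Throughout, $\mu_n$ is the empirical law of iid observations $X_1,\dots,X_n$ from $\mu$, and $N=nh^{d/2}$.

**Theorem 2.1 (Second-order limit).** *Let $f\in\mathcal F_s(M)$, $h\to0$ and $N/\log^2n\to\infty$. For every contrast there are deterministic numbers $m_n=F_h(\mu)+(\mathcal B+o(1))/N$ such that*

$$\Big(\sqrt n\,\mu_n\psi_h,\ \ nh^{d/4}\{F_h(\mu_n)-m_n-\mu_n\psi_h\}\Big)\Longrightarrow N(0,\sigma^2)\otimes N(0,\tau^2).\tag{5}$$

**Population centering.** Suppose $s>d/4$. Choose integers $K$ and $J\ge3$, and a bandwidth, with

$$K\ge2s+\frac{4s^2}d,\qquad J>\frac{4s+d}{4s-d},\qquad h=\gamma_n n^{-4/(4s+d)},\quad \frac1{\log n}\le\gamma_n\le1.\tag{6}$$

Discard boundedly many observations so that $J!$ divides $n$. For $j\le J$, draw $\lceil\log n\rceil$ independent uniform partitions of the sample into $j$ equal blocks. Let $\overline G_j(t)$ be the average of $G(t,\cdot)$ over the empirical laws of all these blocks. Define

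$$\widehat G_n=\sum_{i=1}^K\sum_{j=1}^J(-1)^{i+j}\binom Ki\binom Jj\,\overline G_j(i^2h).\tag{7}$$

Put $w_K(r)=\sum_{i=1}^K(-1)^{i-1}\binom Ki i^2/\sinh(i^2r^2/2)$ and

$$v_n^2=\frac{\sigma^2}n+\frac{\kappa_K\tau^2}{nN},\qquad \kappa_K=\frac{\int_0^\infty r^{d+3}w_K(r)^2\,dr}{\int_0^\infty r^{d+3}w_1(r)^2\,dr}.\tag{8}$$

Here $0<\kappa_K<\infty$, because $r^2w_K(r)\to2$ at zero.

Fix a linear space $\mathcal A$ of contrasts and $\theta>0$. Let $\mathcal F_s(M,\theta)$ consist of those $f\in\mathcal F_s(M)$ for which $\|\Theta\|_2\ge\theta|A|$ for every $A\in\mathcal A$. If $\mathcal A$ is spanned by one semidefinite matrix, this is all of $\mathcal F_s(M)$ for small $\theta$, by compactness and $\mu(\operatorname{tr}\Theta)=\operatorname{tr}AG^0\ne0$.

To form a region, split the sample into a fixed number $B>\dim\mathcal A$ of equal batches and compute (7) on each. Let $\bar t(A)$ and $\hat s^2(A)$ be the mean and sample variance of the $B$ contrast values. Let $T^2_\alpha$ be the upper $\alpha$ quantile of Hotelling's statistic for $B$ Gaussian observations in dimension $\dim\mathcal A$. The intervals

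$$I_{n,\alpha}(A)=\bar t(A)\pm T_\alpha\hat s(A)/\sqrt B,\qquad A\in\mathcal A,$$

are the projections of one ellipsoid. Write $r_n=n^{-4s/(4s+d)}$.

**Theorem 2.2 (Uniform population-centered inference).** *Let $s>d/4$ be noninteger. The following hold uniformly over $f\in\mathcal F_s(M,\theta)$.*

*(a) If $\gamma_n\to0$, then $\operatorname{tr}A(\widehat G_n-G^0)/v_n\Rightarrow N(0,1)$, uniformly over nonzero $A\in\mathcal A$. The probability that $\operatorname{tr}AG^0\in I_{n,\alpha}(A)$ for all $A\in\mathcal A$ tends to $1-\alpha$.*

*(b) If $\gamma_n$ is a sufficiently small constant, the intervals $I_{n,\alpha/2}(A)$ have simultaneous coverage at least $1-\alpha$ for large $n$, and*

$$\sup_{A\in\mathcal A,\ |A|=1}\frac{|I_{n,\alpha/2}(A)|}{\sigma(f,A)/\sqrt n+r_n}=O_{\mathbb P}(1).$$

**Theorem 2.3 (Information bound at each density).** *Let $s>0$ be noninteger, $M'<M$, $\theta'>\theta$ and $\alpha<1/2$. Suppose that possibly randomized intervals $I_n(A)$ cover $\operatorname{tr}AG^0$ with probability at least $1-\alpha-o(1)$, uniformly over $f\in\mathcal F_s(M,\theta)$ and unit $A\in\mathcal A$. For every $\alpha'>0$ there is $c>0$ such that*

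$$\liminf_n\ \inf_{f\in\mathcal F_s(M',\theta')}\ \inf_{A\in\mathcal A,\,|A|=1}\mathbb P_f\Big\{|I_n(A)|\ge c\Big(\frac{\sigma(f,A)}{\sqrt n}+r_n\Big)\Big\}\ge1-2\alpha-\alpha'.$$

*This order is attained by Theorem 2.2(b) when $s>d/4$. When $s\le d/4$, some estimator of $G^0$ has expected error $O(r_n)$ uniformly on $\mathcal F_s(M)$, so intervals of length $O(r_n)$ attain it.*

## 3 A bandwidth-uniform analytic extension

Constants may depend on $d,s,M,K,J$ and the scores, but not on $f$, $n$, small $h$ or $|A|\le1$. Assertions linear in $A$ are proved for one score $u$ and extended by polarization. Pairings are complex bilinear.

Let $\ell=\sqrt h$, $e_k(x)=e^{2\pi ik\cdot x}$, and let $Z$ be standard Gaussian in $\mathbb R^d$. Functions of $(x,z)$ are normed with respect to $dx\otimes\operatorname{law}(Z)$. Put $v^\pm(x,z)=v(x\pm\ell z/2)$ and

$$\nabla_\ell v=\frac{v^+-v^-}\ell=\mathcal M\nabla v,\qquad \mathcal MV(x,z)=\int_{-1/2}^{1/2}z\cdot V(x+t\ell z)\,dt.$$

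The map $\mathcal M$ is uniformly bounded on $L^q$ for $q<\infty$. The operator $\nabla_\ell^*\nabla_\ell=\frac2h(I-H_h)$ has symbol comparable to $\min(|k|^2,\ell^{-2})$. Hence, for $\int b=0$,

$$|\langle b,v\rangle|\le C(\|b\|_{H^{-1}}+\ell\|b\|_2)\|\nabla_\ell v\|_2,\qquad \|\nabla v\|_2\le C(\|\nabla_\ell v\|_2+\ell\|\nabla_\ell\nabla v\|_2).\tag{9}$$

The first lemma replaces an atomic measure by smooth coefficients, with no approximation.

**Lemma 3.1 (Midpoint representation).** *For positive $\nu$ put*

$$\rho=H_{h/2}(a\nu),\qquad w=H_{h/4}(a^2\nu),\qquad y=H_{h/2}(au^0\nu),\qquad c=\rho^+\rho^-w,$$

*and $\mathcal Kv(x)=\mathbb E[w(x+\ell Z/2)v(x+\ell Z)]$. Then*

$$F_h(\nu)=\langle\rho y,(\nabla_\ell^*c\nabla_\ell)^{-1}\rho y\rangle+\tfrac h2\langle y,(I+\mathcal K)^{-1}y\rangle.\tag{10}$$

*Proof.* Define $V:L^2(\nu)\to L^2(dx)$ by $Vv=H_{h/2}(av\nu)$, so that $V^*V=P$. The Euclidean heat kernels satisfy

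$$k_{h/2}(x-t)\,k_{h/2}(t-x')=k_h(x-x')\,k_{h/4}\big(t-\tfrac{x+x'}2\big).$$

Lifting periodically gives $VV^*=\mathcal K$. Also $V1=\rho$, $\mathcal K\rho=\rho$ and $Vu^0=y\perp\rho$. Thus

$$F_h=h\langle y,(I-\mathcal K^2)^{-1}y\rangle=\tfrac h2\langle y,(I-\mathcal K)^{-1}y\rangle+\tfrac h2\langle y,(I+\mathcal K)^{-1}y\rangle.$$

Symmetry and $\mathcal K\rho=\rho$ give $\rho(I-\mathcal K)\rho=\frac h2\nabla_\ell^*c\nabla_\ell$, which proves (10). □

**Lemma 3.2 (A uniform fourth-moment bound).** *There is $\delta_0(d,M)>0$ with the following property. Let $\bar f$ be Lipschitz with $1/M\le\bar f\le M$, and put $\bar c=(\bar f^+\bar f^-)^{1/2}$. If $c$ is complex, $\|c-\bar c\|_\infty\le\delta_0$ and $\int b=0$, then the mean-zero solution of $\nabla_\ell^*c\nabla_\ell\varphi=b$ satisfies*

$$\|\varphi\|_4+\|\nabla_\ell\varphi\|_4\le C\|b\|_4\qquad(h\le h_0).$$

*Here $C$ and $h_0$ also depend on the Lipschitz constant.*

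*Proof.* Lax–Milgram gives a solution with $\|\varphi\|_2\le C\|b\|_2$. For fixed $h$ the operator is an invertible multiplication plus an integral operator with bounded kernel, so $\varphi\in L^4$.

Since $(I-H_h)^{-1}=I+H_h(I-H_h)^{-1}$, the orthogonal projection onto the range of $\nabla_\ell$ is

$$\Pi=\tfrac h2\nabla_\ell\nabla_\ell^*+\mathcal M\mathfrak m\mathcal M^*,$$

where $\mathfrak m$ has symbol $\xi\otimes\xi/\{2(e^{|\xi|^2/2}-1)\}$ at $\xi=2\pi\ell k\ne0$. Mikhlin's theorem bounds $\mathfrak m$, and therefore $\Pi$, on $L^4$ uniformly in $\ell$. The equation becomes

$$\Pi(c\nabla_\ell\varphi)=\tilde b:=\tfrac h2\nabla_\ell b+\mathcal M\mathfrak m\nabla(-\Delta)^{-1}b,\qquad\|\tilde b\|_4\le C\|b\|_4.$$

Write $\nabla_\ell(\bar f\varphi)=\bar c\nabla_\ell\varphi+r$, where $|r|\le C|z|(|\varphi^+|+|\varphi^-|)$. Because $\Pi$ fixes the left side,

$$\bar c\nabla_\ell\varphi=\tilde b+\Pi[(\bar c-c)\nabla_\ell\varphi]-(I-\Pi)r.$$

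For small $\delta_0(d,M)$ this gives $\|\nabla_\ell\varphi\|_4\le C(\|b\|_4+\|\varphi\|_4)$.

Finally, $\varphi-H_{jh}\varphi=\frac h2\sum_{i<j}H_{ih}\nabla_\ell^*\nabla_\ell\varphi$ and $\|H_{ih}\nabla_\ell^*\|_{4\to4}\le C((i+1)h)^{-1/2}$. Choosing $jh\in[t,2t]$ yields $\|\varphi\|_4\le C\sqrt t\,\|\nabla_\ell\varphi\|_4+C_t\|\varphi\|_2$. A small fixed $t$ completes the proof. □

Let $S=\prod_{i=1}^d(1-h\partial_i^2)^{-1}$, which is convolution with a periodized product Laplace density of scale $\ell$. Let $Y$ be the complex Banach space of distributions $\eta$ with $S\eta$ continuous, normed by $\|\eta\|_*=\|S\eta\|_\infty$. For continuous functions, $\|\eta\|_*\le\|\eta\|_\infty$.

**Proposition 3.3 (Uniform analyticity).** *There are $\delta,h_0>0$ such that, for $f\in\mathcal F_s(M)$ and $h\le h_0$, the functional $F_h$ extends holomorphically to $\{\|\nu-f\|_*<\delta\}$. On that ball,*

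$$|F_h(\nu)|\le C,\qquad |DF_h(\nu)[\eta]|\le C\|S\eta\|_2.\tag{11}$$

*Proof.* Give $W^q$ the norm $\sum_{|\alpha|\le2d}\|(\ell\partial)^\alpha v\|_q$, with $W^\infty=C^{2d}$. By Leibniz's rule, $v\eta$ is a fixed linear combination of terms $(\ell\partial)^\alpha[((\ell\partial)^{\alpha'}v)\,S\eta]$ with $|\alpha|+|\alpha'|\le2d$. Consequently

$$\|H_{th}(v\eta)\|_{W^q}\le C\|v\|_{W^{q_1}}\|S\eta\|_{q_2},\qquad \tfrac1q=\tfrac1{q_1}+\tfrac1{q_2},\quad\tfrac14\le t\le1.\tag{12}$$

Given $\delta$, fix $t_0$ so that $\bar f=H_{t_0}f$ is uniformly within $\delta$ of $f$, and put $\bar a=\bar f^{-1/2}$. The operator $\bar aH_h\bar a^{-1}-H_h$ has norm at most $C_\delta\ell$ on $W^q$. For $h\le h_0(\delta)$, (12) therefore shows that

$$E_\nu v=\bar aH_h(\bar av\nu)-H_hv$$

has norm at most $C\delta$ on $W^2$ and $W^\infty$, with $C$ independent of $\delta$. The operator $(I+H_h)^{-1}$ is uniformly bounded on every $L^q$ and $W^q$, since $(1+e^{-|\xi|^2/2})^{-1}-1$ is a Schwartz function. For $a=\bar a(1+r)$ the scaling equation reads

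$$(I+H_h)r=\frac{r^2}{1+r}-E_\nu(1+r).$$

For small $\delta$, contraction in the algebra $W^\infty$ gives a solution $r=O(\delta)$ that is holomorphic in $\nu$. For positive $\nu$ it gives the positive scale. Differentiating in direction $\eta$ gives

$$(I+H_h+O(\delta))\,\dot r=-\bar aH_h(a\eta),$$

so $\|\dot r\|_{W^2}\le C\|S\eta\|_2$.

By (12), $\rho=\bar f^{1/2}+O(\delta)$, $w=1+O(\delta)$ and $y=O(1)$ in the uniform norm. The derivatives of $\rho,w,y,c$ have $L^2$ norms at most $C\|S\eta\|_2$. The identity $\int\rho y=\nu(u^0)=0$ persists for complex $\nu$. Lemma 3.2 applies, and $\mathcal K=H_h+O(\delta)$ on every $L^q$. Hence (10) defines a bounded holomorphic extension.

With $\varphi$ the solution for $b=\rho y$, the first term of (10) has derivative

$$2\langle\dot\rho y+\rho\dot y,\varphi\rangle-\langle\dot c,(\nabla_\ell\varphi)^2\rangle.$$

Lemma 3.2 bounds it by $C\|S\eta\|_2$. The second term obeys the same bound, because $(I+\mathcal K)^{-1}y$ is uniformly bounded. □

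We record three consequences.

First, $DF_h(\nu)[\eta]=\langle g_h(\nu),\eta\rangle$ for a continuous function $g_h(\nu)\in S(L^2)$. The map $g_h$ is bounded and holomorphic into $L^2$. Cauchy's estimates bound each of its derivatives on the ball of radius $\delta/2$.

Second, for continuous complex $\tilde f$ with $\|\tilde f-f\|_\infty<\delta$, we have $P=H_h+O(\delta)$ on $L^2$ and $L^\infty$. Thus $(I+P)^{-1}$ is uniformly bounded on both spaces.

Third,

$$\|e_k\|_*=\prod_i(1+4\pi^2hk_i^2)^{-1},\qquad\sum_k\|e_k\|_*\le C\ell^{-d}.\tag{13}$$

## 4 Population bias under finite smoothness

For $\tilde f$ as above put $\beta=a\tilde f$. Partial fractions in (1), continued analytically, give

$$F_h(\tilde f)=\int\tilde fu^0\phi_h-\frac h2\int\tilde fu^0(I+P)^{-1}u^0,\qquad \mathcal L\phi_h=\tilde fu^0,\quad\int\tilde f\phi_h=0.\tag{14}$$

Here $\mathcal L=\frac2h\tilde f(I-P)=\nabla_\ell^*\beta^+\beta^-\nabla_\ell$, and $\operatorname{Re}\beta^+\beta^-$ is bounded below by a positive constant.

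**Lemma 4.1 (Dependence on the bandwidth).** *Suppose also that $\|\partial^\alpha\tilde f\|_\infty\le C_\alpha\Lambda^{|\alpha|}$ for all $\alpha$, where $\Lambda\ge1$. For $\ell\le\min(\sqrt{h_0},1/\Lambda)$,*

$$|\partial_\ell^jF_{\ell^2}(\tilde f)|\le C_j\Lambda^j.$$

*For fixed $\tilde f$, as $h\to0$, we have $a\to\tilde f^{-1/2}$ and $\phi_h\to\phi$ in $C^\infty$, and $F_h(\tilde f)\to F_0(\tilde f)$.*

*Proof.* All these objects are smooth in $(\ell,x)$ for $\ell>0$, by the implicit function theorem. Apply $\partial=\partial_\ell^j\partial_x^\alpha$ to

$$a(x)\,\mathbb E(a\tilde f)(x+\ell Z)=1.$$

An $\ell$-derivative of the shift becomes $Z\cdot\nabla$, so the total order is preserved. The leading terms form $(I+P)(\partial a/a)$. All other derivatives of $a$ precede $(j,|\alpha|)$ lexicographically. Induction gives $\|\partial a\|_\infty\le C\Lambda^{j+|\alpha|}$. The same argument applies to $(I+P)^{-1}u^0$.

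Say that $v$ has size $R$ in a norm if $\|\partial^\alpha v\|\le C_\alpha R\Lambda^{|\alpha|}$ for all $\alpha$. If $\mathcal L\varphi$ has size $R$ in $H^{-1}$, then $\nabla\varphi$ has size $R$ in $L^2$. To see this, differentiate in $x$ and use the energy estimate with the first inequality of (9). This bounds $\nabla_\ell\partial^\alpha\varphi$ by induction, and the second inequality of (9) converts the bound.

Now $\mathcal L=\nabla^*\mathcal C\nabla$, where $\mathcal C=\mathcal M^*\beta^+\beta^-\mathcal M$ is a Gaussian average of shifts and multiplications. The operator $\partial_\ell^i\mathcal C$ multiplies sizes in $L^2$ by $\Lambda^i$. For $j\ge1$,

$$\mathcal L\,\partial_\ell^j\phi_h=-\sum_{i=1}^j\binom ji\nabla^*(\partial_\ell^i\mathcal C)\nabla\partial_\ell^{j-i}\phi_h.$$

Thus $\nabla\partial_\ell^j\phi_h$ has size $\Lambda^j$, and (14) gives the derivative bound. Bounded $\ell$-derivatives give limits in $C^\infty$. These limits satisfy $a^2\tilde f=1$ and (2). □

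Smooth functions are dense and the $F_h$ are uniformly bounded. So $F_0$ is holomorphic on the uniform ball of radius $\delta$, with a bounded $L^2$ gradient $g_0$. Centering $g_0(f)$ gives $\psi$; see also (22) below.

Put $F_h^{[K]}=\sum_{i=1}^K(-1)^{i-1}\binom KiF_{i^2h}$, and let $\psi_h^{[K]}$ be its centered influence function.

**Proposition 4.2 (Bias of twice the smoothness order).** *Uniformly on $\mathcal F_s(M)$,*

$$\|\psi_h^{[K]}-\psi\|_2\le C\ell^{sK/(K+s+d/2)}\quad(K\ge1),\qquad|F_h^{[K]}(f)-F_0(f)|\le C\ell^{2s}\quad(K>2s).\tag{15}$$

*Proof.* Up to sign, $R=F_h^{[K]}-F_0$ is a $K$-th difference in $\ell$. Let $\pi_j$ be a smooth dyadic Fourier cutoff, equal to one for $|k|\le2^j$ and zero for $|k|\ge2^{j+1}$. Put $f_j=\pi_jf$ and fix an integer $m>s/2$. Then

$$\|f-f_j\|_\infty\le C2^{-js},\qquad\|f_j\|_{C^{2m}}\le C2^{j(2m-s)}.$$

Choose $j_0$ so that $\|f-f_j\|_\infty\le\delta/8$ for $j\ge j_0$. Let $E_j$ be the trigonometric polynomials with $|k|\le2^{j+2}$, under the uniform norm. Bernstein's inequality, Lemma 4.1 and (11) give

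$$|R|\le C\vartheta_j,\qquad\vartheta_j=\min(1,2^j\ell)^K,$$

on the complex ball of $E_j$ with center $f_j$ and radius $\delta/2$. The same holds for the polarized functional at any fixed pair of smooth scores.

Translation invariance gives

$$DR(f_j;u)[v(\cdot-t)]=DR\big(f_j(\cdot+t);u(\cdot+t)\big)[v].$$

Apply $\Delta_t^m$ at $t=0$. Each term on the right is a derivative of a polarized $R$, evaluated on $v$ and on factors $\partial^{\alpha_i}f_j$ with $\sum|\alpha_i|\le2m$. Interpolation between $C^0$ and $C^{2m}$ bounds the product of their uniform norms by $C2^{j(2m-s)}$. Cauchy's estimates then yield

$$|DR(f_j)[\Delta^mv]|\le C2^{j(2m-s)}\begin{cases}\|v\|_2&\text{for smooth }v,\\ \vartheta_j\|v\|_\infty&\text{for }v\in E_j.\end{cases}\tag{16}$$

Take $v=\Delta^{-m}(f_{j+1}-f_j)$, whose uniform norm is at most $C2^{-j(2m+s)}$. The linear term and the Taylor remainder in $R(f_{j+1})-R(f_j)$ are then both $O(\vartheta_j2^{-2js})$. Summing over $j\ge j_0$ and using $R(f_{j_0})=O(\ell^K)$ proves the second assertion.

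By the first line of (16), the frequencies above $2^j$ contribute $O(2^{-js})$ to the $L^2$ norm of the gradient of $R$ at $f_j$. Each remaining Fourier coefficient is $O(\vartheta_j)$. Moving from $f_j$ to $f$ costs $O(2^{-js})$. The gradient at $f$ therefore has norm $O(2^{-js}+2^{jd/2}\vartheta_j)$. Choose $2^j\asymp\ell^{-K/(K+s+d/2)}$. □

## 5 The Hessian at the scale of the bandwidth

In this section and the next, $\mu=f_n\,dx$, where $f_n\in\mathcal F_s(M)$ converges uniformly to $f$. Let $Q=Dg_h(f_n)$. Its kernel

$$Q(x,x')=D^2F_h(\mu)[\delta_x,\delta_{x'}]=\sum_k(Qe_k)(x)\,e_{-k}(x')$$

is real, symmetric and continuous. Since $F_h(t\nu)=tF_h(\nu)$, it satisfies $\int Q(x,x')\,\mu(dx')=0$.

**Proposition 5.1 (Hessian symbol).** *Put $q(x,0)=0$ and*

$$q(x,\xi)=\frac{\xi^{\mathsf T}\Theta(x)\xi}{f(x)\sinh(|\xi|^2/2)}.\tag{17}$$

*As $h\to0$, $\ \ell^d\sum_k\|Qe_k-q(\cdot,2\pi\ell k)e_k\|_2^r\to0$ for $r=1,2$.*

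*Proof.* We have $\|Qe_k\|_2\le C\|e_k\|_*$. By (13) and dominated convergence, it suffices to prove that $e_{-k}Qe_k\to q(\cdot,\xi)$ in $L^2$ whenever $2\pi\ell k\to\xi\ne0$. The function $Qe_k$ is uniformly Lipschitz in the density, and $q$ is continuous in it. We may therefore take the density to be a fixed smooth $f$.

Dots denote derivatives in a direction $\dot f$. From $\beta H_h\beta=f$ and $P\chi=H_h(\beta\chi)/H_h\beta$,

$$v:=\dot\beta/\beta=(I+P)^{-1}(\dot f/f),\qquad\dot P\chi=P(v\chi)-Pv\,P\chi.$$

It follows that the second term of (14) has an $L^2$ gradient of size $O(h)$ throughout the uniform ball. It contributes $O(h)$ to $Qe_k$. Differentiating the first term of (14) shows that its gradient is

$$2u^0\phi_h-2(I+P)^{-1}\Gamma,\qquad\Gamma(x)=a(x)\,\mathbb E\Big[\beta(x+\ell Z)\Big(\frac{\phi_h(x+\ell Z)-\phi_h(x)}\ell\Big)^2\Big].$$

For $\dot f=e_k$ we obtain

$$Qe_k=2\dot u^0\phi_h+2u^0\dot\phi_h-2(I+P)^{-1}\big[\dot\Gamma-\dot P(I+P)^{-1}\Gamma\big]+O_{L^2}(h).$$

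Set $\lambda=e^{-|\xi|^2/2}$ and $t=\xi\cdot\nabla\phi$. Write $V\sim\chi$ when $e_{-k}V\to\chi$ in $C^\infty$. By Lemma 4.1, $V\sim\chi$ implies $PV\sim\lambda\chi$. It also implies $(I+P)^{-1}V\sim\chi/(1+\lambda)$, because $(I+e_{-k}Pe_k)^{-1}$ is uniformly bounded on $C^0$ and, by differentiating its equation, on each $C^m$. In the same way $(I+P)^{-1}\Gamma$ converges in $C^\infty$.

The Gaussian moments we need are

$$\mathbb E[e^{i\xi\cdot Z}Z\cdot\nabla\phi]=i\lambda t,\qquad\mathbb E[e^{i\xi\cdot Z}(Z\cdot\nabla\phi)^2]=\lambda(|\nabla\phi|^2-t^2).$$

With $v_0=1/\{(1+\lambda)f\}$, we find

$$v\sim v_0,\qquad\dot P(I+P)^{-1}\Gamma\sim0,\qquad\ell^{-1}\dot P\phi_h\sim i\lambda tv_0.$$

Next, $(I-P)\dot\phi_h=\dot P\phi_h+\frac h2\dot u^0$, where $\dot u^0=-\int ue_k\to0$. Put $\chi=i\lambda tv_0/(1-\lambda)$. Then

$$\mathcal L(\dot\phi_h-\ell\chi e_k)=\ell^{-1}r_he_k+f\dot u^0,\qquad\|r_h\|_{C^1}\to0.$$

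Since $|k|\asymp1/\ell$, we have $\|r_he_k\|_{H^{-1}}=o(\ell)$. The energy estimate and (9) give $\|\nabla_\ell(\dot\phi_h-\ell\chi e_k)\|_2\to0$. Also $\int f\dot\phi_h=-\int e_k\phi_h\to0$, so $\|\dot\phi_h\|_2\to0$.

Differentiate first the transition kernel in $\Gamma$, and then the squared increment. In $L^2$ this gives

$$e_{-k}\dot\Gamma\longrightarrow-\lambda t^2v_0+2i\lambda t\chi=-\frac{\lambda t^2}{(1-\lambda)f}.$$

Multiplication by $-2/(1+\lambda)$ gives (17). □

Use the expansions $1/\sinh(r/2)=2\sum_{j\text{ odd}}e^{-jr/2}$ and $1/\sinh^2(r/2)=4\sum_{j\ge1}je^{-jr}$. Termwise Gaussian integration identifies the constants (4):

$$\frac1{2(2\pi)^d}\iint fq\,dx\,d\xi=\mathcal B,\qquad\frac1{2(2\pi)^d}\iint f^2q^2\,dx\,d\xi=\tau^2.$$

In particular, the case $r=1$ gives $\frac12\ell^d\int Q(x,x)\,d\mu\to\mathcal B$.

## 6 Statistical expansion and second-order limit

Assume $h\to0$ and $N/\log^2n\to\infty$. Put $U_n=n^{-2}\sum_{i<j}Q(X_i,X_j)$.

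**Lemma 6.1 (Reduction to a quadratic statistic).** *Fix $J\ge3$. There are numbers $m_n$ and centered random variables $\mathcal R_n$ such that, outside an event of probability at most $n^{-2}$,*

$$F_h(\mu_n)=m_n+\mu_n\psi_h+U_n+\mathcal R_n,\qquad\mathbb E\mathcal R_n^2\le\frac{C\log^2n}{nN^2}.\tag{18}$$

*Moreover,*

$$\begin{aligned}m_n-F_h(\mu)&=\frac1{2n}\int Q(x,x)\,d\mu+O\big((\log n/N)^2\big)\\&=\mathcal P_h(1/n)+O\big((\log n/N)^{(J+1)/2}\big).\end{aligned}\tag{19}$$

*Here $\mathcal P_h$ is a polynomial of degree less than $J$ with no constant term. It depends on $h$ and $\mu$, but not on the sample size.*

*Proof.* Let $\eta=\mu_n-\mu$ and $\eta'=n^{-1}\sum_{i\ge2}(\delta_{X_i}-\mu)$. The kernel of $S$ is bounded by $C\ell^{-d}$, has integral one, and has Lipschitz constant at most $Cn^2$. Bernstein's inequality on a polynomially fine grid gives

$$\|\eta\|_*,\ \|\eta'\|_*\le\epsilon:=C\sqrt{\log n/N}$$

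outside an event of probability $n^{-2J-4}$.

Let $R(\eta)$ be the remainder after the quadratic Taylor polynomial of $F_h$ at $\mu$. Define $m_n$ as the expectation of that polynomial plus $R(\eta)\mathbf 1\{\|\eta\|_*\le\epsilon\}$, and let $\mathcal R_n$ collect the centered diagonal and remainder terms.

The Fourier series of $\delta_x-\mu$ has coefficients bounded by $2$, and it converges absolutely in $Y$ by (13). Let $\Xi$ be a continuous $(j+1)$-linear form on $Y$ whose norm on $Y^j\times L^2$ is $\|\Xi\|$. Expanding its first $j$ arguments and applying Minkowski's inequality gives

$$\big\|\Xi[(\delta_x-\mu)^{\otimes(j+1)}]\big\|_{L^2(\mu(dx))}\le C(C\ell^{-d})^j\|\Xi\|.\tag{20}$$

Hence the diagonal term $(2n^2)^{-1}\sum_iQ(X_i,X_i)$ has variance $O(1/(nN^2))$.

On the ball of radius $2\epsilon$, the gradient of $R$ has $L^2$ norm $O(\epsilon^2)$. If $\|\eta'\|_*\le\epsilon$, Cauchy's estimate gives $\|D^{j+1}R(\eta')\|\le C\epsilon^2(j/\epsilon)^j$ in the norm just used. Since $N\epsilon\to\infty$, Taylor expansion and (20) yield

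$$\big\|R\big(\eta'+\tfrac{\delta_x-\mu}n\big)-R(\eta')\big\|_{L^2(\mu(dx))}\le\frac{C\epsilon^2}n\sum_{j\ge0}\frac1{(j+1)!}\Big(\frac{Cj}{N\epsilon}\Big)^j\le\frac{C\epsilon^2}n.$$

The Efron–Stein inequality now bounds the variance of the truncated remainder by $C\epsilon^4/n+Cn^{-2J-3}$. This proves (18).

For (19), expand $F_h$ through order $3$ or order $J$. The polynomial terms are at most $Cn^J$, so the exceptional event is negligible. By (20), the cubic term has expectation $O(N^{-2})$.

In $\mathbb E D^rF_h(\mu)[\eta^{\otimes r}]$, group the sample indices according to their coincidences. A pattern with a singleton contributes zero. A pattern with $b\le r/2$ groups contributes $n^{-r}n(n-1)\cdots(n-b+1)$ times a number that does not depend on the sample size. The sum is a polynomial in $1/n$ of degree less than $r$, with no constant term. □

**Lemma 6.2 (Joint normality).** *If $\mu\chi_n=0$, $\mu\chi_n^2\to t^2$ and $\|\chi_n\|_\infty=o(\sqrt n)$, then*

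$$(\sqrt n\,\mu_n\chi_n,\ \sqrt{nN}\,U_n)\Longrightarrow N(0,t^2)\otimes N(0,\tau^2).$$

*For the corresponding statistic $U_n^{[K]}$ of $F_h^{[K]}$, the second variance is $\kappa_K\tau^2$.*

*Proof.* Approximate the functions $\xi_i\xi_j/\sinh(|\xi|^2/2)$ in $L^2(\mathbb R^d)$ by Fourier transforms of real even functions in $C_c^\infty$. Proposition 5.1, Parseval's identity and convergence of Riemann sums then approximate $\ell^{d/2}Q$ in $L^2(\mu\otimes\mu)$, with arbitrarily small limiting error, by kernels

$$W(x,x')=\ell^{-d/2}L\big(x,(x-x')/\ell\big),$$

where $L$ is continuous and compactly supported. On their support, $f_n(x)f_n(x')-f(x)^2\to0$ uniformly. Hence $\ell^d\|Q\|^2_{L^2(\mu\otimes\mu)}\to2\tau^2$.

Symmetrize $W$ and center it in each variable. These are orthogonal projections fixing $Q$, so the error does not increase. The difference of the two normalized quadratic statistics has variance at most half the squared kernel error. It therefore suffices to treat the new $W$, which satisfies

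$$\|W\|_{\rm op}\le C\ell^{d/2},\qquad\sup_x\int W(x,x')^2\mu(dx')\le C,\qquad\|W\|_\infty^2\le C\ell^{-d}\le Cn.$$

For real $t_1,t_2$, consider the martingale differences

$$Y_j=t_1n^{-1/2}\chi_n(X_j)+t_2n^{-1}\sum_{i<j}W(X_i,X_j).$$

Let $W^{(2)}$ be the kernel of the operator square. The conditional variances sum to

$$t_1^2\mu\chi_n^2+\frac{2t_1t_2}{n^{3/2}}\sum_i(n-i)(W\chi_n)(X_i)+\frac{t_2^2}{n^2}\sum_{i,i'}(n-i\vee i')\,W^{(2)}(X_i,X_{i'}).$$

The middle term and the off-diagonal part of the last term are $O(\|W\|_{\rm op})$ in $L^2$. The diagonal part is $\frac12t_2^2\|W\|_2^2+O_{L^2}(n^{-1/2})$. Also $\sum_j\mathbb EY_j^4\le C(1+\|\chi_n\|_\infty^2)/n\to0$. The martingale central limit theorem and the Cramér–Wold device prove the claim.

For $F_h^{[K]}$ the symbol is $f^{-1}\xi^{\mathsf T}\Theta\xi\,w_K(|\xi|)$. Polar coordinates give the factor $\kappa_K$. □

*Proof of Theorem 2.1.* Note that $\sqrt{nN}=nh^{d/4}$. By (18), $\sqrt{nN}\,\mathcal R_n\to0$ in probability. By (15) with $K=1$, $\sqrt n\,\mu_n(\psi_h-\psi)\to0$ in $L^2$. Lemma 6.2 with $\chi_n=\psi$ gives (5). The expansion of $m_n$ follows from (19) and the last line of Section 5. □

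## 7 Joint inference without rank selection

*Proof of Theorem 2.2.* The choices (6) give

$$N=\gamma_n^{d/2}n^{(4s-d)/(4s+d)},\qquad(nN)^{-1/2}=\gamma_n^{-d/4}r_n,\qquad h^s=\gamma_n^{s+d/4}(nN)^{-1/2}.$$

Apply Lemma 6.1 to each of the $O(\log n)$ metrics in (7), and treat the four terms of (18) in turn.

*Means.* The weights $(-1)^{j-1}\binom Jj$ sum to one and annihilate $j,\dots,j^{J-1}$. They therefore remove each polynomial $\mathcal P_{i^2h}(j/n)$. The error in (19) is $o((nN)^{-1/2})$ by the choice of $J$. What remains is $F_h^{[K]}(f)=F_0(f)+O(h^s)$.

*Linear terms.* Each partition uses every observation once, so these terms combine exactly to $\mu_n\psi_h^{[K]}$. The choice of $K$ gives $sK/(K+s+d/2)>s-d/4$. Also $\ell^{2s-d/2}N=\gamma_n^{s+d/4}\le1$. Hence (15) gives $\|\psi_h^{[K]}-\psi\|_2=o(N^{-1/2})$.

*Quadratic terms.* Given the sample, the quadratic statistic of a uniform block of size $n/j$ has mean $(1+O(1/n))U_n$. Its second moment is $O(1/(nN))$. The average over $\lceil\log n\rceil$ independent partitions therefore differs from $U_n$ by $o((nN)^{-1/2})$ in $L^2$.

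*Remainders.* Their average is $o((nN)^{-1/2})$ in $L^2$, by Minkowski's inequality.

Uniformly over $f\in\mathcal F_s(M)$ and $|A|\le1$, we conclude that

$$\operatorname{tr}A(\widehat G_n-G^0)=\mu_n\psi+U_n^{[K]}+O(h^s)+o_{\mathbb P}((nN)^{-1/2}),\tag{21}$$

where the $O(h^s)$ term is deterministic and linear in $A$.

Take any sequences $f_n\in\mathcal F_s(M,\theta)$ and unit $A_n\in\mathcal A$. Pass to a subsequence on which $f_n$, $A_n$ and $\sigma^2/(nv_n^2)$ converge. Since $\tau^2\ge c\theta^2$, we have $v_n^2\ge c/(nN)$. The functions $\chi_n=\psi/(\sqrt n\,v_n)$ have variance at most one and uniform norm $O(\sqrt N)=o(\sqrt n)$. Lemma 6.2 gives

$$(\mu_n\psi+U_n^{[K]})/v_n\Longrightarrow N(0,1).$$

The standardized bias is $O(\gamma_n^{s+d/4})$. This proves the first assertion of (a).

The function $A\mapsto v_n^2$ is a positive definite quadratic form on $\mathcal A$. Use it to standardize the error vector of each batch. Because $A_n$ was arbitrary, the Cramér–Wold device shows that every subsequential limit consists of $B$ independent $N(b,I)$ vectors, with $|b|\le C\limsup\gamma_n^{s+d/4}$.

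Hotelling's statistic is invariant under this standardization, and it is almost surely continuous at the limit. If $\gamma_n\to0$, then $b=0$ and the coverage is asymptotically exact. For a small constant $\gamma_n$, the limiting coverage differs from its nominal value by less than $\alpha/4$. Tightness of the standardized vectors bounds all interval lengths simultaneously by $O_{\mathbb P}(v_{n/B})$, which proves (b). □

## 8 The information bound

*Proof of the lower bound in Theorem 2.3.* For one score, $F_0(f)=\sup_\varphi\{2\operatorname{Cov}_f(u,\varphi)-\int f|\nabla\varphi|^2\}$. Let $f+\eta$ be another positive probability density. Substituting $\varphi=\phi+\chi$ gives the exact identity

$$F_0(f+\eta)-F_0(f)=\eta(\psi)-2\eta(u)\eta(\phi)+\sup_\chi\Big\{2\Lambda(\chi)-\int(f+\eta)|\nabla\chi|^2\Big\},\tag{22}$$

where

$$\Lambda(\chi)=\eta(u^0\chi)-\eta(u)\int(f+\eta)\chi-\eta(\nabla\phi\cdot\nabla\chi).$$

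The form $\Lambda$ vanishes on constants, and $\nabla\phi$ is bounded. The nonlinear part of (22) is therefore $O(\|\eta\|_2^2)$. General contrasts follow by diagonalizing $A$.

Fix $f\in\mathcal F_s(M',\theta')$ and a unit $A\in\mathcal A$. We construct a prior on $\mathcal F_s(M,\theta)$ with two properties. Its mixture law is within $\alpha'$ of $f^{\otimes n}$ in total variation. With prior probability $1-o(1)$, it moves the target by at least $c\max(\sigma/\sqrt n,r_n)$. Under $f$, the interval then contains both $F_0(f)$ and a point at least that far away, with probability at least $1-2\alpha-\alpha'-o(1)$.

All perturbations below tend to zero uniformly and have $C^s$ norm at most $M-M'$. By uniform continuity of $\Theta$, the perturbed densities belong to $\mathcal F_s(M,\theta)$ for large $n$.

*Case $\sigma/\sqrt n\ge r_n$.* Take $\eta=tf\psi/(\sigma\sqrt n)$, with $t$ a small constant. Its $C^s$ norm is $O(1/(nr_n))=o(1)$. The chi-square divergence of the product laws is at most $e^{t^2}-1$. By (22) the target moves by $t\sigma/\sqrt n+O(1/n)$, and $1/n=o(r_n)$.

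*Case $\sigma/\sqrt n<r_n$.* Choose $x_0$ and a unit vector $e$ with $|e^{\mathsf T}\Theta(x_0)e|\ge\theta/\sqrt d$. Fix a small cube about $x_0$ and pack it with disjoint cubes $z+[0,\epsilon]^d$, where $\epsilon=n^{-2/(4s+d)}$. Let $b_0(x)=\Omega^{-1}\sin(\Omega e\cdot x)\,b_1(x)$, with $0\ne b_1\in C_c^\infty((0,1)^d)$ and $\Omega$ large and fixed. For independent uniform signs $\varsigma_z$, put

$$\eta_0=t\epsilon^{s+1}\sum_z\varsigma_zb_0\Big(\frac{\cdot-z}\epsilon\Big),\qquad\eta=\partial_e\eta_0=\sum_z\varsigma_z\eta_z.$$

Then $\|\eta\|_{C^s}\le Ct$, $\|\eta\|_2^2\asymp t^2r_n$ and $\|\eta_0\|_2=o(\|\eta\|_2)$. Also $\|\nabla\eta_0-e\eta\|_2\le C\Omega^{-1}\|\eta\|_2$, with this last $C$ independent of $\Omega$.

For $\mathsf p=\nabla\phi(x_0)$, two integrations by parts give $\int\eta\,\mathsf p\cdot\nabla\chi=\int(\mathsf p\cdot\nabla\eta_0)\,\partial_e\chi$. Use the last estimate twice, together with equicontinuity of $f$ and $\nabla\phi$. The result is

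$$\Big|\Lambda(\chi)+\frac{\mathsf p\cdot e}{f(x_0)}\int(f+\eta)\nabla\eta_0\cdot\nabla\chi\Big|\le\delta'\|\eta\|_2\|\nabla\chi\|_2.$$

Here $\delta'$ is as small as we wish for a small cube, large $\Omega$ and large $n$. The first two terms of $\Lambda$ were absorbed by integrating $\eta=\partial_e\eta_0$ by parts. In the same way $\eta(u)\eta(\phi)=o(\|\eta\|_2^2)$. For every choice of signs, (22) gives

$$F_0(f+\eta)-F_0(f)-\eta(\psi)=\Big(\frac{e^{\mathsf T}\Theta(x_0)e}{f(x_0)}+O(\delta')\Big)\|\eta\|_2^2,$$

which is at least $ct^2r_n$ in absolute value. Under the prior, $\eta(\psi)$ is centered with variance at most $C\epsilon^{2s+d}\sigma^2=o(\sigma^2/n)=o(r_n^2)$.

Finally, let $\eta'$ be an independent copy of $\eta$. One plus the chi-square divergence of the mixture equals

$$\mathbb E\Big(1+\int\frac{\eta\eta'}f\Big)^n\le\prod_z\cosh\Big(n\int\frac{\eta_z^2}f\Big)\le\exp(Ct^4n^2\epsilon^{4s+d})=e^{Ct^4}.$$

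A small $t$ completes the construction. □

*Attainment for $s\le d/4$.* We use the cubic truncation method of [13]; compare [7]. From half the sample construct $\hat f\in\mathcal F_s(M)$ with

$$\mathbb E\|\hat f-f\|_\infty^4\le C(\log n/n)^{4s/(2s+d)}.$$

A kernel estimator of sufficiently high order, moved to a nearest point of a finite $1/n$-net of the class, has this property. Put $\eta=f-\hat f$. The cubic Taylor expansion of $F_0$ at $\hat f$ has error $O(\|\eta\|_\infty^4)$, whose expectation is $o(r_n)$.

Choose $j_*$ with $2^{j_*}\asymp n^{2/(4s+d)}$, so that $2^{-2sj_*}\asymp2^{dj_*/2}/n\asymp r_n$. Replace the quadratic form by $D^2F_0(\hat f)[\pi_{j_*}\cdot,\cdot]$. Schauder estimates for the differentiated equation (2) bound $Dg_0(\hat f)[\eta]$ in $C^s$. Both factors in the error thus have high-frequency part $O(2^{-sj_*})$ in $L^2$, and the error is $O(r_n)$.

Write $\pi'_0=\pi_0$ and $\pi'_j=\pi_j-\pi_{j-1}$. Replace the cubic form by

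$$\sum D^3F_0(\hat f)[\pi'_{j_1}\cdot,\pi'_{j_2}\cdot,\pi'_{j_3}\cdot],\qquad \max_ij_i\le j_*,\quad j_1+j_2+j_3\le9j_*/4.$$

At $\eta$ this costs $O(2^{-sj_*}\|\eta\|_\infty^2+j_*^22^{-9sj_*/4})$, again with expectation $o(r_n)$.

Estimate the three forms at $\eta$ by U-statistics in $\delta_{X_i}-\hat f$ from the other half of the sample. They are conditionally unbiased. Expand all but the highest-frequency argument in Fourier series and use the $L^2$ bounds on the derivatives of $g_0$. A kernel with free arguments at levels $j_1\le\dots\le j_m$ then has squared $L^2$ norm at most $C2^{d(j_1+\dots+j_{m-1})}$, times $\|\eta\|_\infty^2$ for each argument filled by $\eta$.

By Hoeffding's decomposition, the linear and quadratic statistics have conditional variance $O(n^{-1}+2^{dj_*}/n^2)=O(r_n^2)$. In the cubic statistic the two lowest levels sum to at most $3j_*/2$. Its conditional variance is therefore at most

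$$Cj_*^6\big(\|\eta\|_\infty^4/n+\|\eta\|_\infty^2r_n^2+r_n^3\big),$$

with expectation $o(r_n^2)$. The total expected error is $O(r_n)$ for each entry of $G^0$, and Markov's inequality gives the intervals. □

## 9 The singular circle metric

Take $f=1$, $u_1=\sqrt2\cos(2\pi kx)$ and $u_2=\sqrt2\sin(2\pi kx)$ on the circle, so that $\phi_i=u_i/\omega$. Translations rotate the pair of scores and leave the trace unchanged. For $A=I$ the gradient is therefore constant, and $\psi_h=\psi=0$. Moreover $F_h(\mu)=h/\sinh(h\omega/2)$ and $\Theta=2/\omega$. Theorem 2.1 gives the limit stated in the introduction, with

$$m_n=\frac h{\sinh(h\omega/2)}+\frac{2(1-2^{-3/2})\zeta(3/2)+o(1)}{\omega\,n\sqrt{2\pi h}}.$$

The sampling bias exceeds the fluctuation by a factor of order $h^{-1/4}$. This is why (7) extrapolates in the sample size as well as in the bandwidth.

For a general contrast, with $t=2\pi kx$,

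$$\Theta=\frac2\omega\big(A_{11}\sin^2t-2A_{12}\sin t\cos t+A_{22}\cos^2t\big).$$

This vanishes identically only when $A=0$. Theorems 2.2 and 2.3 therefore apply to the whole matrix near the uniform density, including along sequences on which the first-order covariance becomes singular.

## 10 Parameter regime and scope

The dimension and the scores are fixed, the domain is the flat torus, and the metrics are computed exactly. Theorem 2.1 covers every $h=n^{-\beta}$ with $0<\beta<2/d$. It does not treat a bounded effective degree $N$. Theorems 2.2 and 2.3 exclude indefinite contrasts with $\Theta\equiv0$, and they identify optimal widths up to constants.

The bandwidth in (6) uses $s$, and the small constant in Theorem 2.2(b) depends on the class. Dependence of the width on the class is unavoidable. Theorem 2.3 applies at smooth densities too, so a region that is valid over a $C^s$ ball cannot be made shorter in order when the true density is smoother.
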